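# A short proof of exact community recovery by PECOK in the stochastic block model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lemhadri and Emin showed that the semi-definite relaxation of $K$-means, applied to the matrix of common neighbors, recovers the communities of a general stochastic block model under a separation condition. We give a short, self-contained proof of their theorem at full strength. It consists of one matrix identity, one exponential moment and one count of closed walks. No concentration inequality or random matrix theorem is quoted. The proof also gives explicit constants and a failure probability that is exponentially small in the separation.

## 1 Introduction

### 1.1 The problem of community recovery

The vertices of a network often fall into groups whose members connect to the rest of the network in similar ways. Community recovery asks for these groups, given only the edges. Recovery is *exact* when no vertex is misplaced.

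### 1.2 The stochastic block model

In the stochastic block model (SBM) [1], edges are independent, and the probability of an edge depends only on the groups of its endpoints. Lemhadri and Emin [2] proved that a version of the PECOK program of Bunea, Giraud, Royer and Verzelen [3] achieves exact recovery in this model. Their theorem allows any number of groups, of any sizes, and does not require edges to be more likely within groups than between them.

Their proof takes its deterministic inequalities from [3] and a sharp operator norm bound from Lei and Rinaldo [4]. It then estimates several noise matrices entry by entry.

### 1.3 Our approach

We prove the same theorem from first principles, in three steps.

1. A matrix identity reduces exact recovery to one scalar inequality for each pair of vertices in different groups.
2. The noise in that inequality is essentially a single martingale. Its variance is controlled by quantities already present in the inequality, so it needs no separate concentration estimate.
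3. The operator norm of the noise is bounded by counting closed walks. Once the number of visits to each vertex is fixed, the count is a multinomial sum.

Section 4 says which ideas are borrowed and which steps of earlier proofs disappear.

## 2 The stochastic block model

### 2.1 Definitions and notations

We write $e_a$ for the basis vectors of $\mathbb R^n$, $|\cdot|_p$ for the $\ell^p$ norm of a vector, and $\|\cdot\|$ for the operator norm. For matrices, $\langle M,N\rangle=\sum_{a,b}M_{ab}N_{ab}$. The model has three ingredients.

- A partition $G=(G_1,\dots,G_K)$ of $[n]$ into nonempty communities, where $n\ge2$. The label of $a$ is $g_a$, and $a\not\sim b$ means $g_a\ne g_b$.
- A symmetric matrix $Q\in[0,1]^{K\times K}$. We abbreviate its largest entry $Q_\infty$ to $q$, and set $P_{ab}=Q_{g_ag_b}$ for all $a,b\in[n]$.
- A symmetric adjacency matrix $X$ with zero diagonal. Its entries $X_{ab}$, $a<b$, are independent Bernoulli variables with means $P_{ab}$.

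The noise is $E=X-P$. Its off-diagonal entries are centered, lie in $[-1,1]$ and have variance at most $q$. Its diagonal entries are deterministic and lie in $[-q,0]$.

The *normalized membership matrix* is
$$B^*_{ab}=\begin{cases}1/|G_k|&\text{if }a,b\in G_k,\\ 0&\text{if }a\not\sim b.\end{cases}$$
It is the orthogonal projection onto the vectors that are constant on each community. In particular, $PB^*=P$. Recovering $G$ is the same as recovering $B^*$.

### 2.2 Earlier analyses of relaxed $K$-means

The relaxation studied here is due to Peng and Wei [5]. Three lines of work on it are relevant.

- *Primal arguments* compare the objective at $B^*$ with its value at every other feasible point. This is the method of [2] and [3], and ours.
- *Dual certificates* are constructed by Iguchi, Mixon, Peterson and Villar [6], by Li, Li, Ling, Strohmer and Wei [7], and by Chen and Yang [8]. These papers concern point clouds and mixture models.
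- *Partial recovery bounds* are proved by Giraud and Verzelen [9] for the program, or a constrained variant, followed by rounding. Their results also cover block models too sparse for exact recovery.

## 3 Main results

### 3.1 The PECOK algorithm

PECOK [3] maximizes a linear function over a convex set containing the normalized membership matrices of all partitions into $K$ groups. In the version of [2], this function is given by $X^2$, whose entries count common neighbors. The only input besides the graph is $K$.

### 3.2 Semi-definite program

Let $\widehat B$ be any solution of
$$\mathbf P:\quad\max_{B\in\mathcal C}\ \langle X^2,B\rangle,$$
where
$$\mathcal C=\{B\in\mathbb R^{n\times n}:\ B=B^t\succeq0,\ \ B\mathbf 1=\mathbf 1,\ \ B_{ab}\ge0\ \ \forall a,b,\ \ \operatorname{tr}B=K\}.$$
If $K=1$, then $\mathcal C=\{B^*\}$ by the last assertion of Lemma 1 below. We therefore take $K\ge2$.

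**Definition.** Let $m=\min_k|G_k|$ and
$$\Delta=\Delta_G(Q)=\min_{j\ne k}\sum_{l=1}^K|G_l|\,(Q_{lj}-Q_{lk})^2 .$$

The hypothesis of [2] is the following, for a constant $c>0$.

**Assumption.**
$$\Delta\ge c\Big(q\ln n+\frac{\ln n+nq}{m}\Big).$$

**Theorem 1** (Lemhadri and Emin [2], with explicit constants). *Let $r>0$. If the assumption holds with $c=\max\{40000,\,128(r+2)\}$, then $\widehat B=B^*$ with probability at least $1-n^{-r}$.*

*More precisely, if $q>0$ and $\Delta\ge40000\,nq/m$, then $B^*$ is the unique solution of $\mathbf P$ with probability at least*
$$1-n^2\exp\Big(-\frac{\Delta}{128\,q}\Big).$$

The second statement implies the first. Indeed, the assumption forces $\Delta>0$, hence $q>0$, and it gives $\Delta/(128q)\ge(r+2)\ln n$. The constants have not been optimized.

## 4 Comparison with previous results

Since the theorem is that of [2], we compare the proofs.

**The deterministic step.** From [3] we borrow the idea of splitting $B$ along the projections $B^*$ and $I-B^*$, and of controlling the positive semi-definite part through its trace. In [2], this leaves the largest entry of $B^*E^2$ to be estimated, in addition to a separate linear noise term. Uniqueness comes from another lemma of [3]. Identity (1) below puts the linear and quadratic noise into a single scalar for each pair of vertices, and it also gives uniqueness.

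The dual approach of [6, 8] requires constructing a certificate and then bounding its quadratic form. The ready-made criterion of [7] involves a sum of $K$ squared operator norms, one per community. Bounding each by $\|E\|^2$ would lose a factor $K$ relative to Lemma 1.

**The scalar estimates.** The proof in [2] applies Bernstein's inequality to five different sums, one of them conditionally and after a truncation. We keep its idea of first revealing the edges at one vertex. A single exponential supermartingale, of the classical kind used by Freedman [10], then replaces all five applications and the truncation.

**The operator norm.** The estimate $\|E\|\lesssim\sqrt{nq}$ for $nq\gtrsim\ln n$ is well known. The proof in [4], on which [2] relies, discretizes the sphere and treats light and heavy pairs separately, following Friedman, Kahn and Szemerédi [11]. Bandeira and van Handel [12] obtain such bounds by comparing moments with those of a smaller Gaussian matrix, which they control by Slepian's lemma and Gaussian concentration. Seginer [13] gives related bounds by a combinatorial trace argument.

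We use standard symmetrization and the trace method. The marked steps in our count, and the balance between marked arrivals and unmarked departures, come from Sinai and Soshnikov [14]. The simplification is in the bookkeeping: fixing the visit counts removes any need to classify the self-intersections of a walk. A reader who prefers to quote the norm bound, as [2] does, can skip Section 5.1.3 and still obtain the theorem as stated in [2].

## 5 Proofs

### 5.1 Proof of Theorem 1

For an ordered pair $a\not\sim b$, define the signal and the noise by
$$\Delta_{ab}=|P(e_a-e_b)|_2^2,\qquad S_{ab}=e_a^t\,EXB^*(e_a-e_b).$$
By the definition of $\Delta$, we have $\Delta\le\Delta_{ab}\le nq^2$.

**Lemma 1.** *For every $B\in\mathcal C$,*
$$\langle X^2,B^*-B\rangle\ \ge\ \sum_{a\not\sim b}B_{ab}\Big(\frac{\Delta_{ab}}2+2S_{ab}-\frac{2\|E\|^2}{m}\Big).$$
*Moreover, if $B_{ab}=0$ for all $a\not\sim b$, then $B=B^*$.*

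**Lemma 2.** *Suppose $mq\ge2$, and fix $a\not\sim b$. With probability at least $1-e^{-\Delta_{ab}/(128q)}$,*
$$S_{ab}\ge-\frac{3\Delta_{ab}}{16}-\frac{\|E\|^2}{2m}-5q .$$

**Lemma 3.** *Suppose $nq\ge1$. With probability at least $1-ne^{-nq}$, we have $\|E\|\le37\sqrt{nq}$.*

Assume $q>0$ and $\Delta\ge40000\,nq/m$. Since $\Delta\le nq^2$, we have $mq\ge40000$ and $nq\ge\Delta/q$. So Lemmas 2 and 3 apply. Their conclusions hold for all pairs simultaneously, except with probability at most
$$n(n-1)e^{-\Delta/(128q)}+ne^{-nq}\le n^2e^{-\Delta/(128q)}.$$
When they hold, every bracket in Lemma 1 is at least
$$\frac{\Delta_{ab}}8-\frac{3\|E\|^2}{m}-10q\ \ge\ \big(5000-3\cdot37^2-10\big)\frac{nq}{m}\ >\ 0 .$$
By Lemma 1, $\langle X^2,B^*-B\rangle>0$ for every $B\in\mathcal C$ other than $B^*$. ∎

#### 5.1.1 Proof of Lemma 1

Let $L=I-B$. Since $B$ is symmetric and stochastic, its eigenvalues are at most $1$, so $L\succeq0$. Expanding and using $(B^*)^2=B^*$ gives the identity
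$$B^*-B=B^*L+LB^*-N,\qquad N:=(I-B^*)B(I-B^*)+B^*LB^*\succeq0. \tag{1}$$

Put $M=E^2-\|E\|^2I$. Then $M\preceq0$, so $\langle M,N\rangle\le0$. As $B^*-B$ has trace zero, (1) gives
$$\langle E^2,B^*-B\rangle=\langle M,B^*-B\rangle\ge2\langle MB^*,L\rangle .$$
Next, $X^2-E^2=P^2+PE+EP$ and $P(B^*-B)=PL$, so
$$\langle X^2-E^2,B^*-B\rangle=\langle P^2+2EP,L\rangle .$$
Add these two relations and use $EP+E^2B^*=EXB^*$:
$$\langle X^2,B^*-B\rangle\ge\langle P^2,L\rangle+2\langle EXB^*,L\rangle-2\|E\|^2\langle B^*,L\rangle. \tag{2}$$

Each of the matrices $F=P^2$, $EXB^*$, $B^*$ satisfies $F=FB^*$. Hence $F_{ab}=F_{aa}$ when $g_a=g_b$. Since the rows of $B$ sum to one,
$$\langle F,L\rangle=\sum_{a\not\sim b}B_{ab}(F_{aa}-F_{ab}).$$
For $F=EXB^*$, the difference $F_{aa}-F_{ab}$ is $S_{ab}$. For $F=B^*$, it is at most $1/m$. For $F=P^2$, its average over the two pairs $(a,b)$ and $(b,a)$ is $\Delta_{ab}/2$, and $B_{ab}=B_{ba}$. Substituting in (2) proves the inequality.

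Finally, suppose $B_{ab}=0$ for all $a\not\sim b$. Then $B$ fixes the indicator vector of each community, so $LB^*=B^*L=0$. By (1), $B-B^*=N$. This matrix is positive semi-definite with trace zero, so it vanishes. ∎

#### 5.1.2 Proof of Lemma 2

Let $w=B^*(e_a-e_b)$ and $v=Pw=P(e_a-e_b)$. Then
$$w_a>0,\quad |w|_1=2,\quad |w|_\infty\le\frac1m,\quad |w|_2^2\le\frac2m,\qquad |v|_\infty\le q,\quad |v|_2^2=\Delta_{ab},$$
and
$$S_{ab}=\sum_iE_{ai}v_i+\sum_{i,j}E_{ai}E_{ij}w_j .$$
The terms with $j=a$ equal $E_{ai}^2w_a\ge0$. Among the other terms, those containing a diagonal entry of $E$ have total absolute value at most $q|v_a|+2q|w|_1\le5q$.

Grouping the rest by unordered pairs $f$ of distinct vertices, we get
$$S_{ab}\ge\sum_fh_fE_f-5q, \tag{3}$$
where, for $i,j\ne a$,
$$h_{\{a,i\}}=v_i,\qquad h_{\{i,j\}}=E_{ai}w_j+E_{aj}w_i .$$
Since $2/m\le q$, every coefficient satisfies $|h_f|\le q$. Moreover,
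$$\sum_fh_f^2\le|v|_2^2+2|Ee_a|_2^2\,|w|_2^2\le\Delta_{ab}+\frac{4\|E\|^2}{m}. \tag{4}$$

The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E\exp(\lambda E_f-q\lambda^2)\le1$ for $|\lambda|\le1$. Reveal the independent variables $E_f$ one at a time, starting with the pairs that contain $a$. Each $h_f$ is then known before $E_f$ is revealed. Successive conditioning with $\lambda=-h_f/(8q)$ yields
$$\mathbb E\exp\Big(-\frac1{8q}\sum_f\Big(h_fE_f+\frac{h_f^2}8\Big)\Big)\le1 .$$
By Markov's inequality, with probability at least $1-e^{-\Delta_{ab}/(128q)}$,
$$\sum_fh_fE_f\ge-\frac18\sum_fh_f^2-\frac{\Delta_{ab}}{16}.$$
Together with (3) and (4), this proves the lemma. ∎

#### 5.1.3 Proof of Lemma 3

Let $p\ge1$ be an integer. Consider closed walks of length $2p$ in the complete graph on $[n]$, without loops. Call such a walk *even* if it crosses every undirected edge an even number of times.

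**Claim.** *Fix a starting vertex and nonnegative integers $(d_u)_{u\in[n]}$ with sum $2p$. At most $(8p)^p$ even walks have this start and leave each vertex $u$ exactly $d_u$ times.*

*Proof of the claim.* Call a step *marked* if it is the first, third, fifth, … crossing of its edge. Half the crossings of each edge are marked. So there are $p$ marked steps, and exactly $d_u$ of the $2d_u$ steps entering or leaving $u$ are marked. This has two consequences.

(i) The walk uses at most $d_u$ distinct edges at $u$.

(ii) The number of unmarked steps leaving $u$ equals the number of marked steps entering $u$. Indeed, both equal $d_u$ minus the number of marked steps leaving $u$.

Record the following data:

- the set of marked times, for which there are at most $4^p$ choices;
- the vertices $x_1,\dots,x_p$ at which the successive marked steps end;
- for each $u$, the list of edges taken by the successive unmarked steps leaving $u$, each edge being named by its rank, in order of first use, among the edges at $u$.

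An unmarked step follows an edge that has already been used, so the walk can be rebuilt step by step from these data. By (ii), the list at $u$ has length $\#\{i:x_i=u\}$. By (i), its entries lie in $\{1,\dots,d_u\}$. Given $x_1,\dots,x_p$, there are thus at most $d_{x_1}\cdots d_{x_p}$ choices for all the lists. The number of walks is therefore at most
$$4^p\sum_{x_1,\dots,x_p}d_{x_1}\cdots d_{x_p}=4^p\Big(\sum_ud_u\Big)^p=(8p)^p .$$
This proves the claim.

Now let $W=X-X'$, where $X'$ is an independent copy of $X$. The entries of $W$ above the diagonal are independent and symmetrically distributed on $\{-1,0,1\}$. Each is nonzero with probability at most $2q$. Hence only even walks contribute to the expansion of $\mathbb E\operatorname{tr}W^{2p}$. A walk that visits $s+1$ vertices uses at least $s$ distinct edges, so it contributes at most $(2q)^s$.

For such a walk, the number of choices of the start, the other $s$ vertices and the positive counts $d_u$ is
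$$n\binom{n-1}{s}\binom{2p-1}{s}\le n\,\frac{n^s}{s!}\,4^p .$$
Since $X-\mathbb EX=\mathbb E[W\mid X]$, Jensen's inequality and the claim give
$$\mathbb E\|X-\mathbb EX\|^{2p}\le\mathbb E\operatorname{tr}W^{2p}\le n(32p)^p\sum_{s\ge0}\frac{(2nq)^s}{s!}=n(32p)^pe^{2nq}.$$

Take $p=\lceil nq\rceil\le2nq$. Since $36^2/64>e^3$, Markov's inequality yields
$$\mathbb P\big(\|X-\mathbb EX\|>36\sqrt{nq}\big)\le ne^{2nq}\Big(\frac{64}{36^2}\Big)^p\le ne^{2nq-3p}\le ne^{-nq}.$$
Finally, $E$ differs from $X-\mathbb EX$ by a diagonal matrix of norm at most $q\le1\le\sqrt{nq}$. ∎
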